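# Gap-Wise Sampling Solves the Lasso in $n^{o(1)}$ Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Coordinate Descent with gap-wise sampling draws each coordinate with probability proportional to its share of the duality gap. Its known guarantees allow two thirds of the initial error to remain after $n$ iterations, where $n$ is the number of features. We ask how the iteration count really depends on $n$. For fixed normalized regularization $\lambda$ and fixed accuracy, we prove that the unmodified algorithm solves every Lasso problem in $(\log n)^{O(\log\log n)}$ iterations, with no assumption on the design. Uniform, importance and dual-residual sampling need $\Omega(n)$ iterations on the same class. We also prove that gap-wise sampling can need $(\log n)^{\Omega(1/\lambda^2)}$ iterations, and almost $\sqrt n$ iterations once $1/\lambda$ is a large power of $\log n$.

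**Keywords.** *gap-wise sampling, stochastic coordinate descent, lasso, dimension dependence, relaxation method*

# Chapter 1. Introduction

Perekrestenko [15] studies several sampling schemes for Stochastic Coordinate Descent (SCD) on the Lasso. Some are fixed, some follow the dual residuals, and one follows the coordinate-wise duality gaps. The guarantee for the last scheme ([15], Theorem 4.13; see also [16]) has the form
$$\mathbb E[\varepsilon_D^{(t)}]\le \frac{F+2n\,\varepsilon_D^{(0)}}{t+2n},\tag{1.1}$$
where $\varepsilon_D^{(t)}$ is the suboptimality and $F\ge0$ depends on the trajectory. However small $F$ is, (1.1) needs $2n$ iterations to halve the error.

Is this dependence on $n$ real? A single iteration suggests that some power of $n$ is unavoidable, because many features with small gaps can take almost all the probability from the one feature that matters. We show that this cannot persist. To hide a feature for a long time, the other features must keep creating gaps for each other on many nested scales. The geometry of the Lasso allows only $O(1/\lambda^2)$ levels of nesting.

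**Contributions.**

- For fixed $\lambda$ and $\varepsilon$, gap-wise sampling reaches expected suboptimality $\varepsilon$ in $(\log n)^{O(\log\log n)}$ iterations on every Lasso problem (Theorem 4.4).
- The fixed and dual-residual distributions of [15] need $\Omega(n)$ iterations (Proposition 4.7).
- No power of $\log n$ suffices for all $\lambda$ (Theorem 4.8), and no bound $n^{0.49}\,\mathrm{poly}(1/\lambda,1/\varepsilon)$ holds (Theorem 4.9).
- For linear inequalities with margin $\lambda$, projecting onto a constraint drawn proportionally to its violation takes $(\log n)^{\Theta(1/\lambda^2)}$ steps in the worst case (Corollary 5.1).

Chapter 2 discusses earlier work and Chapter 3 fixes the setting. Chapter 4 proves the upper and lower bounds. Chapter 5 treats linear inequalities and compares the schemes, and Chapter 6 states what remains open.

# Chapter 2. Related work

Sampling by dual residuals is due to Csiba et al. (2015) [4]. Sampling by duality gaps was introduced for block Frank-Wolfe by Osokin et al. (2016) [14]. Both were carried over to the Lasso in [15, 16], through the Lipschitzing trick of Dünner et al. (2016) [6]. Salehi et al. (2018) [17] combine the two quantities into greedy and bandit rules. The analyses of gap-wise sampling in [14, 15, 16] express its gain through the non-uniformity of the gaps along the trajectory, which is not bounded in advance.

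Karimireddy et al. (2019) [9] prove rates independent of $n$ for greedy selection, with an update that stops at zero. They note that, in contrast, no easily described function class was known on which adaptive sampling provably beats uniform sampling. Our results show that Lasso problems with fixed $\lambda$ are such a class.

Sampling by a power of the residual was analyzed for linear equations by Gower et al. [8], Steinerberger [18] and Coleman [3], through one-step progress bounds. For inequalities, the relaxation method [1, 12] has been analyzed with fixed sampling [10] and with greedy selection from a uniform sample [5].

Powers of $\log n$ also arise in randomized pivoting. Gärtner et al. [7] prove a $\Theta(\log^2 n)$ bound for a planar process, and Milatz [11] proves $\Omega(\log^r n)$ in dimension $r$. These are different processes, and our upper bound needs no bound on the dimension.

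Two ideas below are borrowed. The count of nearly obtuse vectors in Lemma 4.1 is the perceptron argument [13]. Our hard instances evolve by push operations like those of [2]. To our knowledge, no bound sublinear in $n$ was known for gap-wise sampling on general Lasso problems.

# Chapter 3. Preliminaries

## 3.1 Setting and algorithm

Let $A=[a_1,\dots,a_n]\in\mathbb R^{d\times n}$ and
$$D(\alpha)=\tfrac12\|y-A\alpha\|^2+\lambda\|\alpha\|_1,\qquad \|a_i\|\le1,\quad \|y\|=1,\quad 0<\lambda<1 .$$
Every Lasso problem with a nonzero solution can be rescaled to this form without changing the sampling probabilities. The penalty is then divided by $\|y\|\max_i\|a_i\|$. We write $\varepsilon_D(\alpha)=D(\alpha)-\min D$. The letter $C$ denotes absolute constants that may change from line to line.

As in [15], the Lipschitzing radius is $B=D(0)/\lambda=1/(2\lambda)$. Put $r=y-A\alpha$ and $c_i=a_i^\top r$. The *violation* and the *gap* of coordinate $i$ are
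$$v_i=v_i(r)=[\,|c_i|-\lambda]_+,\qquad G_i=Bv_i+\lambda|\alpha_i|-\alpha_ic_i ,\qquad G=\sum_iG_i .$$

**Algorithm 1** (SCD with gap-wise sampling, [15])

1. Start from $\alpha^{(0)}=0$.
2. Draw $i$ with probability $G_i/G$, and minimize $D$ exactly along coordinate $i$.
3. Repeat step 2. If $G=0$, stay at the current point, which is optimal.

All iterates satisfy $D(\alpha)\le\frac12$, hence $\|r\|\le1$ and $\|\alpha\|_1\le B$. We only consider such points.

## 3.2 Coordinate-wise duality gaps

Let $x_i=|\alpha_i|$. Define the *slack* $\sigma_i=[\lambda-\operatorname{sign}(\alpha_i)c_i]_+\le2$ if $\alpha_i\ne0$, and $\sigma_i=0$ otherwise. Put $U_i=x_i\sigma_i$, so that $U=\sum_iU_i\le1/\lambda$. Let $\Delta_i$ be the decrease of $D$ when coordinate $i$ is updated.

An update is *shrinking* if $\sigma_i>0$. A coordinate is *regular* if $\sigma_i=0$ or $x_i\le v_i$.

**Lemma 3.1.**

*(a) If $\sigma_i=0$, then $G_i=(B-x_i)v_i$, and the update can only move $\alpha_i$ away from zero. If $\sigma_i>0$, then $v_i=[\sigma_i-2\lambda]_+$ and $G_i=Bv_i+U_i$.*

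*(b) $G_i\ge\max\{\lambda v_i/2,\ U_i\}$ and $\Delta_i\ge\frac12\max\{v_i^2,\ \min(U_i,\sigma_i^2)\}$.*

*(c) A regular coordinate has $G_i\le5Bv_i$, and updating it projects $r$ onto $\{|a_i^\top r|\le\lambda\}$. The other coordinates have total gap at most $5B^2$.*

**Proof.** Part (a) follows from the definitions and the soft-thresholding formula for the update.

For (b), $v_i>0$ implies $\|r\|>\lambda$, so $x_i\le B-\lambda/2$. With (a) this gives the bound on $G_i$. Moving $\alpha_i$ by $v_i\operatorname{sign}(c_i)$ gains at least $v_i^2/2$. Moving it towards zero by $b=\min(x_i,\sigma_i)$ gains at least $b\sigma_i-b^2/2\ge b\sigma_i/2$.

For (c), soft-thresholding changes a regular coordinate by $\operatorname{sign}(c_i)v_i/\|a_i\|^2$, which is the projection. By (a), $G_i\le(B+2)v_i$ for regular $i$, and $G_i\le(B+2)x_i$ otherwise. Finally, $B+2\le5B$. □

**Lemma 3.2.** *Let $v_{\max}=\max_iv_i$. Then $\varepsilon_D(\alpha)\le Bv_{\max}+U$. Suppose $\alpha'$ is reached from $\alpha$ by updates, and $Z$ contains all coordinates that received a shrinking update. Then*
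$$\tfrac12\|r'-r\|^2\le Bv_{\max}+\sum_{i\in Z}U_i ,$$
*where the right side is evaluated at $\alpha$.*

**Proof.** Let $\varphi_i(z)=\lambda|z|-c_iz$. Then $\varphi_i(z)\ge-v_i|z|$ and $\varphi_i(\alpha_i)\le U_i$, and for every $\alpha'$,
$$D(\alpha)-D(\alpha')+\tfrac12\|r'-r\|^2=\sum_i\big(\varphi_i(\alpha_i)-\varphi_i(\alpha_i')\big).$$
Each term is at most $U_i+v_i|\alpha_i'|$. Taking $\alpha'$ optimal gives the first claim. For the second, a coordinate $i\notin Z$ has only moved away from zero, so its term equals $-\varphi_i(\alpha_i'-\alpha_i)\le v_i|\alpha_i'|$. Now use $D(\alpha')\le D(\alpha)$. □

## 3.3 Concentration

**Lemma 3.3.** *Let $X_j\in\{0,1\}$ be adapted, with conditional means $\bar X_j$ given the past. For a fixed interval of indices, with probability at least $1-2e^{-L}$,*
$$\tfrac12\sum\bar X_j-L\le\sum X_j\le2\sum\bar X_j+L.\tag{3.1}$$

**Proof.** Apply Markov's inequality to the supermartingales $\exp\sum(X_j-2\bar X_j)$ and $\exp\sum(\bar X_j/2-X_j)$. □

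# Chapter 4. Theoretical analysis of gap-wise sampling

We first bound the length of a run of projections. We then control the remaining updates, and finally construct hard instances.

## 4.1 Core lemma

Consider a process $(r_t)$ with $\|r_0\|\le1$ that draws an index $i_t$ with conditional probabilities $p_t(i)$. Let $K\ge1$. Suppose that the past determines a number $h_t\ge1/(Kn)$ and a set $R_t\subseteq[n]$ such that:

- $p_t(i)\ge h_tv_i(r_t)$ for every $i$;
- for $i\in R_t$, we have $p_t(i)\le Kh_tv_i(r_t)$, and drawing $i$ projects $r_t$ onto $\{v_i=0\}$.

Fix $0<\delta\le1$. Step $t$ is a *break* if $i_t\notin R_t$ or $v_{i_t}(r_t)<\delta$. Termination also counts as a break.

**Lemma 4.1.** *Let $\Lambda=\log\frac{3Kn}{\lambda\delta}$ and $m=\min\{d,8/\lambda^2\}$. The expected number of steps up to and including the first break is at most*
$$H=\big(CK\Lambda^3/\lambda^4\big)^m .$$
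*The same holds for the one-sided violations $v_i(r)=[a_i^\top r-\lambda]_+$.*

**Proof.** The steps before the first break form the *run*. In the run, $r_{t+1}=r_t-s_tb_t$, where $b_t=\pm a_{i_t}$ and
$$s_t\ge v_{i_t}(r_t)\ge\delta,\qquad b_t^\top r_t=\lambda+v_{i_t}(r_t),\qquad b_t^\top r_{t+1}=\lambda .$$
Hence $\|r_t\|^2-\|r_{t+1}\|^2\ge2\lambda s_t$. With $\ell(t,u)=\sum_{t\le j<u}s_j$, this gives
$$\|r_t-r_u\|\le\ell(t,u)\le 1/(2\lambda).\tag{4.1}$$
So the run has at most $T_0=\lfloor1/(2\lambda\delta)\rfloor$ steps. Each of them has $h_t\le1/\delta$, because $p_t(i_t)\le1$. Put
$$\eta=\lambda^2/16,\qquad h(t,u)=\sum_{t\le j<u}h_j,\qquad \Phi_\theta(r)=\sum_{i:\,v_i(r)>\theta}v_i(r).$$

*Step 1: a good event.* Let $\theta$ range over the $O(\Lambda)$ numbers $\eta2^k$ with $k\in\mathbb Z$ and $\delta/2\le2^k\le1/\lambda$. We use two types of steps.

- Step $j$ is *$\theta$-large* if $v_{i_j}(r_j)>\theta$. This has conditional probability at least $h_j\Phi_\theta(r_j)$.
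- For $t\le j$, step $j$ is *$(t,\theta)$-exceptional* if $i_j\in R_j$ and $v_{i_j}(r_t)>\max\{\theta,v_{i_j}(r_j)\}$. This has conditional probability at most $Kh_j\Phi_\theta(r_t)$.

Take $L=C\Lambda$. By a union bound, with probability at least $\frac12$, (3.1) holds for both types, for all $t$ and $\theta$, and for all intervals within the first $T_0$ steps. Steps 2 and 3 are deterministic on this event.

*Step 2: splitting an interval.* We claim the following, with $M=CK\Lambda^3/\eta$. From any interval $I$ of the run, one can remove at most $M$ steps so that the rest forms at most $M$ intervals $I'$. Each $I'$ has a vector $z$ with
$$z\in\operatorname{conv}\{b_t:t\in I\},\qquad b_j^\top z\le2\eta\quad\text{for all }j\in I'.\tag{4.2}$$

Let $I$ start at $t_0$. Remove step $t_0$, and each step $j$ for which $(h(t_0,j),h(t_0,j+1)]$ contains a power of two. Since $1/(Kn)\le h(t_0,j)\le T_0/\delta$ for $j>t_0$, this removes $O(\Lambda)$ steps. It leaves $O(\Lambda)$ intervals $[u,u')$ with $u>t_0$ and $h(u,u')\le h(t_0,u)$. Fix one of them.

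Group the steps $t\in[t_0,u)$ by the integer $k$ with $2^k\le\ell(t,u)<2^{k+1}$. There are $O(\Lambda)$ groups, and each is an interval. So some group $S$ has $\sum_{t\in S}h_t\ge h(t_0,u)/(C\Lambda)$. Take $\theta=\eta2^k$ for this group. As $\sum_{t\in S}s_t<2^{k+1}$, at most $2/\eta$ steps of $S$ are $\theta$-large. By (3.1),
$$\sum_{t\in S}h_t\Phi_\theta(r_t)\le4/\eta+2L .$$
Consequently some $t^*\in S$ satisfies $h(t_0,u)\,\Phi_\theta(r_{t^*})\le C\Lambda^2/\eta$.

By (3.1) again, $[u,u')$ contains at most $CK\Lambda^2/\eta$ steps that are $(t^*,\theta)$-exceptional. Remove them. Remove also the $O(\Lambda/\eta)$ steps $j$ for which $(\ell(t^*,j),\ell(t^*,j+1)]$ contains a power of $1+\eta$. Over all intervals $[u,u')$, the counts are as claimed.

Each remaining interval $I'=[w,w')$ has $\ell(w,w')\le\eta\,\ell(t^*,w)$. A step $j\in I'$ is not exceptional, so
$$b_j^\top r_{t^*}\le\lambda+v_{i_j}(r_{t^*})\le\lambda+v_{i_j}(r_j)+\theta=b_j^\top r_j+\theta .$$
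Since $\theta\le\eta\,\ell(t^*,w)$, inequality (4.1) gives $b_j^\top(r_{t^*}-r_w)\le2\eta\,\ell(t^*,w)$. Thus
$$z=\frac{r_{t^*}-r_w}{\ell(t^*,w)}=\frac{\sum_{t^*\le t<w}s_tb_t}{\ell(t^*,w)}$$
satisfies (4.2).

*Step 3: the depth is bounded.* Remove from the run the at most $\lambda^{-2}$ steps $j$ for which $(\ell(0,j),\ell(0,j+1)]$ contains a multiple of $\lambda/2$. Each remaining interval $I_1$ has $\sum_{t\in I_1}s_t\le\lambda/2$. If $\bar r$ is the point at its start, (4.1) gives $b_t^\top\bar r\ge\lambda/2$ for all $t\in I_1$.

Apply Step 2 recursively, and consider a chain $I_1\supset\dots\supset I_k$ of nonempty intervals in the recursion. For $j<k$, let $z_j$ be the vector attached to $I_{j+1}$. Let $z_k$ be any $b_t$ with $t\in I_k$. Then
$$\|z_j\|\le1,\qquad z_j^\top\bar r\ge\lambda/2,\qquad z_j^\top z_l\le\lambda^2/8\quad(j\ne l).$$
Therefore $k^2\lambda^2/4\le\|\sum_jz_j\|^2\le k+k^2\lambda^2/8$, so $k\le8/\lambda^2$. Moreover, the projections of the $z_j$ onto $\bar r^\perp$ have pairwise negative inner products. A space of dimension $d-1$ contains at most $d$ such vectors, so $k\le m$.

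Each $I_1$ thus has at most $2M^m$ steps, and the run has at most $H_0=5M^m/\lambda^2$. This holds with probability at least $\frac12$ from any starting point. Restarting the argument every $\lfloor H_0\rfloor+1$ steps bounds the expectation by $2(H_0+1)\le H$. □

By Lemma 3.1, Algorithm 1 satisfies the hypotheses with $R_t$ the regular coordinates, $h_t=\lambda/(2G)$ and $K=5/\lambda^2$. The bound $h_t\ge1/(Kn)$ follows from $G\le Bn+2B$. For the rest of this chapter, $H$ denotes the value for these parameters and $\delta=1/n$.

## 4.2 Convergence on general Lasso problems

We run the algorithm in continuous time, updating coordinate $i$ at rate $G_i$. This produces the same sequence of iterates. Let $\alpha(t)$ be the state and $N(t)$ the number of updates by time $t$.

By Lemma 3.1(c), breaks occur at rate at most $5B^2+5Bn\delta\le4/\lambda^2$. Applying Lemma 4.1 at the start and after each break gives
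$$\mathbb E N(t)\le H\,(1+4t/\lambda^2).\tag{4.3}$$
With $Q=\sum_iG_i\Delta_i$, we also have
$$\frac{d}{dt}\mathbb E D(\alpha(t))=-\mathbb E Q(\alpha(t)),\qquad v_{\max}\le(4Q/\lambda)^{1/3},\tag{4.4}$$
where the inequality follows from Lemma 3.1(b).

A small $Q$ does not imply a small $U$. The error may sit in many tiny coefficients, and removing one may create many smaller ones. The next two lemmas deal with this. The first shows that the residual moves slowly when little progress is made. The second shows that $U$ is small if the residual barely moves and little progress is made for a long time.

In both lemmas the process starts at a point $\alpha$ and runs for time $\tau$. Quantities without a time argument refer to $\alpha$, and
$$\rho=\sup_{s\le\tau}\|r(s)-r\|,\qquad \mathcal D=D(\alpha)-D(\alpha(\tau)).$$

**Lemma 4.2.** *For $0<\gamma\le\lambda$,*
$$\tfrac12\mathbb E\rho^2\le Bv_{\max}+B\sqrt\gamma+\frac{2Q}{\gamma}+\tau\big(2Q+B\gamma^{3/2}\big)+\frac2\lambda\,\mathbb E\mathcal D .$$

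**Proof.** Let $Z$ be the set of coordinates that receive a shrinking update by time $\tau$. By Lemma 3.2 it suffices to bound $\mathbb E\sum_{i\in Z}U_i$.

Let $S=\{i:0<U_i\le\gamma\le\sigma_i^2\}$. If $i\notin S$ and $U_i>0$, then either $\sigma_i<\sqrt\gamma$ or, by Lemma 3.1(b), $G_i\Delta_i\ge\gamma U_i/2$. For $i\in S$ the same lemma gives $G_i\Delta_i\ge U_i^2/2$. Hence
$$\sum_{i\notin S}U_i\le B\sqrt\gamma+2Q/\gamma,\qquad \sum_{i\in S}U_i^2\le2Q .$$

For $i\in S\cap Z$, consider its first shrinking update, and use primes for the values just before it. Then $x_i'\ge x_i$. The coordinates with $\Delta_i'\ge\lambda U_i/2$ contribute at most $2\mathcal D/\lambda$ to $\sum_{i\in Z}U_i$.

For each other coordinate, $\min(U_i',\sigma_i'^2)<\lambda U_i$. This forces $\sigma_i'\le2\lambda$, since otherwise $U_i'>2\lambda x_i\ge\lambda U_i$ and $\sigma_i'^2>4\lambda^2\ge\lambda U_i$. So $v_i'=0$ and
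$$G_i'=U_i'\le U_i+x_i'\sqrt\gamma .$$
Updates of this kind therefore contribute in expectation at most
$$\mathbb E\int_0^\tau\sum_{i\in S}U_i\big(U_i+x_i(s)\sqrt\gamma\big)\,ds\le\tau\big(2Q+B\gamma^{3/2}\big).\qquad\square$$

**Lemma 4.3.** *If $\alpha$ has at most $N_0$ nonzero coordinates and $0<\omega\le\frac12$, then*
$$U\le\frac\omega\lambda+\frac{2N_0}{\omega\tau}+\frac{4\,\mathbb E\mathcal D+2\,\mathbb E\rho^2}{\lambda\omega^2}.$$

**Proof.** Let $S=\{i:\sigma_i>2\omega,\ x_i>1/(\omega\tau)\}$ and $U_S=\sum_{i\in S}U_i$. The first two terms bound $U-U_S$.

Fix $i\in S$. While $i$ has not been updated and $\|r(s)-r\|\le\omega$, its slack is at least $\max(\sigma_i/2,\omega)$, and its rate is at least $1/\tau$. This situation lasts until time $\tau$ with probability at most $1/e$. So, with probability at least $\frac12-\mathbb P(\rho>\omega)$, coordinate $i$ is updated by time $\tau$ while in this situation.

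Such an update gains at least $\frac12\min(U_i/2,\omega^2)\ge\lambda\omega^2U_i/2$. Summing over $S$,
$$\mathbb E\mathcal D\ge\Big(\frac12-\mathbb P(\rho>\omega)\Big)\frac{\lambda\omega^2}{2}\,U_S .$$
Now use $U_S\le1/\lambda$ and $\mathbb P(\rho>\omega)\le\mathbb E\rho^2/\omega^2$. □

**Theorem 4.4.** *Consider Algorithm 1 on any Lasso problem normalized as in Section 3.1. Let $0<\varepsilon\le\frac12$ and $m=\min\{d,8/\lambda^2\}$. Then $\mathbb E[\varepsilon_D^{(T)}]\le\varepsilon$ whenever*
$$T\ge\exp\left(\frac{Cm^2}{\lambda^4\varepsilon^3}\,\log^2\frac{\log 3n}{\lambda\varepsilon}\right).$$

**Proof.** For $k\ge0$ let $\pi_k=\mathbb E[D(\alpha(2^k))-D(\alpha(2^{k+2}))]$, so that $\sum_k\pi_k\le1$. By (4.4) there is a deterministic time $t_k\in[2^k,2^{k+1}]$ with $\mathbb EQ(\alpha(t_k))\le2^{-k}\pi_k$. Jensen's inequality then gives
$$\mathbb E[Bv_{\max}(t_k)]\le\lambda^{-2}2^{-k/3}.$$
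Let $\rho_k=\sup_{t_k\le s\le t_{k+1}}\|r(s)-r(t_k)\|$. Apply Lemma 4.2 at time $t_k$, with $\gamma=2^{-4k/5}$ and $\tau=t_{k+1}-t_k\le3\cdot2^k$. Provided $\gamma\le\lambda$, we obtain
$$\mathbb E\rho_k^2\le C\big(\pi_k/\lambda+2^{-k/5}/\lambda^2\big).\tag{4.5}$$

For a large absolute constant $C_1$, set
$$\omega=\frac{\lambda\varepsilon}8,\qquad J=\Big\lceil\log_2\frac{C_1H}{\lambda^3\varepsilon^2}\Big\rceil,\qquad P=\Big\lceil\frac{C_1J}{\lambda^4\varepsilon^3}\Big\rceil .$$
Split $[PJ,2PJ)$ into $P$ blocks of $J$ consecutive integers. Some block $[k,k+J)$ has $\sum_j\pi_j\le1/P$. Since $k\ge P\ge C_1/\lambda$, we also have $2^{-k/5}\le\lambda/P$. In particular, (4.5) applies throughout the block.

Apply Lemma 4.3 at time $t_k$, with $\tau=t_{k+J}-t_k\ge2^{k+J-1}$ and $N_0=N(t_k)$. Then $\mathbb E\mathcal D\le1/P$. By Cauchy-Schwarz, (4.5) and (4.3),
$$\mathbb E\rho^2\le J\sum_{k\le j<k+J}\mathbb E\rho_j^2\le\frac{CJ}{\lambda P},\qquad \mathbb EN(t_k)\le\frac{9H2^k}{\lambda^2}.$$
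For $C_1$ large enough, Lemma 3.2 now gives
$$\mathbb E\,\varepsilon_D(\alpha(t_k))\le\frac1{\lambda P}+\frac\omega\lambda+\frac{36H2^{-J}}{\omega\lambda^2}+\frac{CJ}{\lambda^2\omega^2P}\le\frac\varepsilon2 .$$

If $T\ge9H2^{2PJ}/(\lambda^2\varepsilon)$, then $\mathbb P(N(t_k)>T)\le\varepsilon$ by Markov's inequality. The suboptimality is non-increasing and at most $\frac12$, so $\mathbb E[\varepsilon_D^{(T)}]\le\varepsilon$. The logarithm of this threshold is $O(J^2/(\lambda^4\varepsilon^3))$, and $J=O\big(m\log\frac{\log3n}{\lambda\varepsilon}\big)$. □

**Remark 4.5.** For fixed $\lambda$ and $\varepsilon$, the bound is $(\log n)^{O(\log\log n)}$, uniformly in $d$. It remains $n^{o(1)}$ for all $\lambda,\varepsilon\ge(\log n)^{-1/12}$.

## 4.3 Lower bounds

All our hard instances come from one construction. Take a nonempty set of at most $1/(16\lambda^2)$ *nodes*, and a symmetric nonnegative matrix $W$ on them with zero diagonal and row sums at most $\frac12$. Give each node $\xi$ a multiplicity $\mu_\xi$ and an initial *load* $v_\xi^0\in[0,\lambda]$.

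Choose unit vectors $f_\xi$ with Gram matrix $I-W$. The design contains $\mu_\xi$ copies of each $f_\xi$. It also contains a unit column $f_0$ orthogonal to all of them, the *hidden column*, and zero columns as padding.

Choose $y$ with $f_\xi^\top y=\lambda+v_\xi^0$ and $f_0^\top y=\lambda+\frac13$. Since $I-W\succeq I/2$ and $\lambda\le\frac14$, this requires squared norm at most $\frac12+(\frac7{12})^2<1$. One more orthogonal direction makes $\|y\|=1$.

**Lemma 4.6.** *Under any sequence of updates, the loads $v_\xi=f_\xi^\top r-\lambda$ stay nonnegative, and the coefficients of the copies stay in $[0,B/2]$. Updating a copy of $\xi$ is a "push" of size $s=v_\xi$: it sets $v_\xi$ to zero and adds $W_{\xi\xi'}s$ to each $v_{\xi'}$. With $h=B/G$, Algorithm 1 satisfies*
$$\tfrac12h\mu_\xi v_\xi\le\mathbb P(\text{push }\xi\mid\text{past})\le h\mu_\xi v_\xi .\tag{4.6}$$
*Until the hidden column is drawn, it has probability $h/3$ in Algorithm 1, and $\varepsilon_D\ge1/18$.*

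**Proof.** By induction, loads and coefficients are nonnegative. So all slacks vanish, and every update is a projection, which acts on the loads as described. The vector $X$ of total coefficients per node satisfies $0\le v=v^0-(I-W)X$. Hence $\|X\|_\infty\le2\lambda\le B/2$. The rest follows from Lemma 3.1(a, b). □

Thus $\mathbb E[\varepsilon_D^{(T)}]\ge1/36$ whenever the hidden column survives $T$ steps with probability at least $\frac12$.

### 4.3.1 Fixed and dual-residual sampling

The fixed schemes of [15] are *uniform*, *importance* ($p_i\propto\|a_i\|$) and *gap-init* ($p_i\propto G_i(0)$). Its dual residuals $\kappa_i$ ([15], Definition 3.11) equal $B-\alpha_i$ whenever $c_i>\lambda$. They define *adaptive* ($p_i\propto|\kappa_i|\|a_i\|$), *supportSet-uniform* (uniform on $\{\kappa_i\ne0\}$) and the mixture *ada-uniform*. We follow that definition; the pseudocode in Chapter 5 of [15] uses a different formula for $\kappa_i$.

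**Proposition 4.7.** *For $\lambda=1/6$ and $n\ge6$, there is an instance on which all six schemes have $\mathbb E[\varepsilon_D^{(T)}]\ge1/36$ for every $T\le n/12$.*

**Proof.** Take two nodes with $W_{12}=\frac12$, initial loads $\lambda$, and multiplicity $\mu=\lfloor(n-1)/2\rfloor\ge n/3$. One of the two loads is always positive. So at least $\mu$ copies always have $\kappa_i\ge B/2$, while the hidden column has residual $B$. Under each of the six schemes, the hidden column therefore has probability at most $2/\mu\le6/n$ per step. □

### 4.3.2 Gap-wise sampling with fixed regularization

**Theorem 4.8.** *Fix $\lambda$ and an integer $3\le q\le1/(16\lambda^2)$. For all large $n$, there is an instance with $d=q+2$ on which Algorithm 1 has $\mathbb E[\varepsilon_D^{(T)}]\ge1/36$ at*
$$T=\Big\lfloor\frac{\log n}{3q}\Big\rfloor^{q-2}.$$

**Proof.** Put $k=\lfloor\log n/(3q)\rfloor$, $K=4T(q+1)$ and $M=8K^216^k$. Take a path of nodes $1,\dots,q$ with $W_{j,j+1}=\frac14$ and $\mu_j=M^j$. Only node 1 has an initial load, equal to $\lambda$. Since $\log16<3$, this uses at most $n$ columns for large $n$.

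Call $M^jv_j$ the *weight* of node $j$. Treat the hidden column as an uncoupled node $0$ with weight $\frac13$. By (4.6), a node with less than $1/K$ of the largest weight has probability at most $2/K$. So, with probability at least $\frac12$, no such node is drawn in the first $T$ steps. Assume this event, and suppose that node 0 is drawn within these steps. The first step pushes node 1, because $M\lambda>K/3$.

The *episode* of a push at node $j$ consists of the subsequent steps before the next draw of a node $\le j$. All episodes begun before node 0 is drawn have ended by then. Consider a push of size $s$ at a node $1\le j<q$.

Just before this push, all weights are at most $KM^js$. Hence $\sum_{i>j}v_i\le2Ks/M\le s/4$. Just after it, $\sum_{i\ge j}v_i\le s/2$. The episode cannot increase this sum, and it does not affect nodes below $j$. So all nodes $\le j$ have weight at most $2KM^js$ throughout the episode. As one of them is drawn next, at the end of the episode
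$$v_{j+1}\le2K^2s/M=16^{-k}s/4.\tag{4.7}$$
Node $j+1$ began the episode with load at least $s/4$. It must therefore have been pushed, the first time with size at least $s/4$. So at the end of the episode
$$v_j\ge s/16.\tag{4.8}$$

Now let $j\le q-2$, and suppose the episode contains $l$ pushes at node $j+1$. Applying (4.8) to each of them in turn gives $v_{j+1}\ge16^{-l}s/4$ at the end. By (4.7), $l\ge k$. By induction, the episode of the first step contains at least $k^{q-2}=T$ pushes. All of them precede the draw of node 0, a contradiction. □

### 4.3.3 Gap-wise sampling with slowly vanishing regularization

**Theorem 4.9.** *Fix $a\ge5$. For all large $n$, there is an instance with $1/\lambda=4\lceil(\log n)^a\rceil$ on which Algorithm 1 has $\mathbb E[\varepsilon_D^{(T)}]\ge1/36$ for every $T\le n^{1/2-2/a}$.*

**Proof.** Put $k=1/(4\lambda)$, $L=4\log n$ and $\gamma=1/(72L)$. Let $q$ be maximal with $1+32k^{2q+1}\le n$. Take $q$ layers of $k$ nodes, which is allowed because $q\le k$. Set $W=\gamma/k$ between all nodes of adjacent layers. Nodes in layer $j$ have multiplicity $\mu_j=16k^{2j}$. Initial loads are $\lambda$ in layer 1 and zero elsewhere. Define $\theta_j=2\lambda k^{1-j}$, so that $\mu_j\theta_j^2$ does not depend on $j$.

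With probability at least $\frac34$, (3.1) holds for the pushes of every node and of every layer, on all intervals within the first $n$ steps. By (4.6), the hidden column precedes the first push of a given node in layer 1 with probability at most $(1/3)/(\mu_1\lambda/2)=1/(6k)$. So, with probability more than $\frac12$, (3.1) holds and the hidden column precedes none of these $k$ first pushes. Assume this event.

*Pushes are small.* We claim that loads in layer $j$ never exceed $\theta_j$ during the first $n$ steps. Suppose this first fails after step $u$, at a node $\xi$ of layer $j$. Let $t\le u$ be the last step that begins with $v_\xi\le\theta_j/2$. Node $\xi$ is not pushed in steps $t,\dots,u$, so (4.6) and (3.1) give
$$\sum_{t<s\le u}h_s\le\frac{8L}{\mu_j\theta_j}.$$
By the same two inequalities, an adjacent layer $j'$ is pushed at most $1+L+16kL\theta_j/\theta_{j'}$ times in steps $t,\dots,u$. Each such push adds at most $\gamma\theta_{j'}/k\le\gamma\theta_j$ to $v_\xi$. Each adjacent layer thus adds at most $18L\gamma\theta_j=\theta_j/4$. Hence $v_\xi\le\theta_j$ after step $u$, a contradiction.

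*Much load reaches the last layer.* Suppose the hidden column is drawn within $n$ steps, and let $Y_j$ be the total size of the earlier pushes in layer $j$. Then $Y_1\ge k\lambda$. For $j\ge2$, layer $j$ has received at least $\gamma Y_{j-1}$ and holds at most $k\theta_j$. So $Y_j\ge\gamma Y_{j-1}-k\theta_j$. As $\gamma k\ge5$ for large $n$,
$$Y_q\ge\gamma^{q-1}k\lambda\Big(1-2\sum_{l\ge1}(\gamma k)^{-l}\Big)\ge\frac{\gamma^{q-1}k\lambda}2 .$$
The number of earlier steps is therefore at least $Y_q/\theta_q\ge(\gamma k)^q$. Since $\gamma k\ge k^{1-2/a}$ and $k^q=n^{1/2-o(1)}$, this exceeds $n^{1/2-2/a}$. □

# Chapter 5. Applications

## 5.1 Linear inequalities

Consider $n$ inequalities $a_i^\top r\le\beta_i$ with unit normals. The *weighted relaxation method* draws an inequality with probability proportional to its violation, and projects onto it.

**Corollary 5.1.** *Suppose the feasible set contains a ball of radius $\lambda<1$ whose centre is within distance 1 of the starting point. Let $m=\min\{d,8/\lambda^2\}$ and $0<\varepsilon\le1$. The expected number of steps until the sum of all violations is at most $\varepsilon$ is $O_\lambda\big(\log^{3m}(3n/\varepsilon)\big)$. For large $m$, the exponent is optimal up to a constant factor.*

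**Proof.** Move the centre to the origin, so that $\beta_i\ge\lambda$. Inequalities with $\beta_i>1$ are never violated. Multiply each of the others by $\lambda/\beta_i\in[\lambda,1]$. The one-sided Lemma 4.1 then applies with $K=1/\lambda$, all indices in $R_t$, and $h_t$ the reciprocal of the original total violation.

Let $T$ be the stopping time. Before $T$, a step is a break with probability at most $p=n\delta/(\lambda\varepsilon)$. Hence, for every $k$,
$$\mathbb E\min(T,k)\le H\big(1+p\,\mathbb E\min(T,k)\big).$$
Take $\delta=c(\varepsilon/n)^2$, with $c=c(\lambda)$ so small that $Hp\le\frac12$. Then $\mathbb ET\le2H$.

For the lower bound, use the inequalities $f^\top r\le\lambda$ given by the nonzero columns in Theorem 4.8, starting from $y$. The method performs pushes and satisfies (4.6), with $h$ the reciprocal of the total violation. So that proof applies unchanged. □

## 5.2 Comparison of sampling schemes

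Table 5.1 gives worst-case Lasso iteration counts as functions of $n$, for fixed $\lambda$ and $\varepsilon<1/36$.

**Table 5.1.** Dependence of the iteration count on the number of features.

| Scheme | Iterations | Source |
|---|---|---|
| uniform, importance, gap-init | $\Omega(n)$ | Proposition 4.7 |
| adaptive, supportSet-uniform, ada-uniform | $\Omega(n)$ | Proposition 4.7 |
| gap-wise, earlier guarantee | at least $2n$ | [15, 16] |
| gap-wise, upper bound | $(\log n)^{O(\log\log n)}$ | Theorem 4.4 |
| gap-wise, lower bound for small $\lambda$ | $(\log n)^{\Omega(1/\lambda^2)}$ | Theorem 4.8 |
| greedy, stopping at zero | $O(1)$ | [9] |

A gap-wise iteration costs a pass over the data, as does an iteration of the dual-residual schemes. The separation from those schemes therefore also holds for total work. The separation from the fixed schemes concerns iterations only.

# Chapter 6. Conclusion

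At fixed regularization and accuracy, gap-wise sampling is within a factor $n^{o(1)}$ of the greedy guarantee on every Lasso problem, while the other distributions of [15] can lose a factor of order $n$.

The result is asymptotic. It bounds the suboptimality rather than $G$, and its constants are too large to predict running times. Theorem 4.9 shows that any bound of the form $F(\lambda,\varepsilon)\,n^{o(1)}$ must depend superpolynomially on $1/\lambda$. We do not know whether the factor $\log\log n$ in the exponent can be removed, or whether the dependence on $1/\varepsilon$ can be made polynomial.
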